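# A Convergence Dichotomy for Stochastic Penalty-Barrier and Multiplier Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Penalty-Barrier Method (SPBM) of Bosák et al. evaluates a nonlinear multiplier update at a mini-batch estimate of the constraints. We determine which updates can be used in this way. To each regular multiplier rule we attach an explicit planar map. If this map is a monotone operator, the method converges almost surely on every strictly convex problem over a compact set, at every batch size. Otherwise there is a strongly convex quadratic program, with two variables and one linear constraint, on which it almost surely fails to converge from every starting point. As a consequence, a constant penalty works only with the exponential kernel, and SPBM with non-summable dual steps can fail under both of its penalty updates. For the two kernels of SPBM, the only convergent choice of penalty as a function of the multiplier is the unclipped proportional one. Under Slater's condition, its limit is exactly feasible and $O(1/B)$-optimal, where $B$ is the batch size.

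## 1 Introduction

Training a model under fairness, safety or physical requirements leads to the problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$

where $f(x)=\mathbb E[f(x,\xi)]$ and $g_i(x)=\mathbb E[g_i(x,\xi)]$. Deterministic optimization offers a large catalogue of multiplier methods for (1). Each has an obvious stochastic version: insert a mini-batch estimate into the penalty, take one gradient step, and average the multiplier update over time.

SPBM [1] does this for the method of Ben-Tal and Zibulevsky [2]. Its analysis assumes that the dual steps are summable, so the multipliers converge whatever the iterates do. The non-summable case, in which the multipliers must find their own equilibrium, is left open there. Moreover, the mini-batch inside the penalty is treated only as a source of bias. We show that it also decides stability, by answering the following question.

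> *Which multiplier methods still converge on convex problems when the constraint inside the penalty is replaced by a mini-batch estimate?*

Our contributions are the following.

- *Dichotomy:* a regular multiplier rule converges on all strictly convex problems if and only if it satisfies one scalar differential inequality (Theorem 1). The inequality does not involve the batch size or the step sizes.
- *Feasibility:* under a Slater-type condition, every convergent rule has a limit that is feasible for the original problem (Proposition 1).
- *Independent batches:* the usual remedy of sampling constraint values and gradients independently makes every smooth rule fail on some convex problem (Proposition 2).
- *Consequences for SPBM:* we solve the inequality for three classical families (Theorem 2). SPBM with its penalty safeguards can oscillate forever (Corollary 1). Removing the clipping from its proportional penalty update restores convergence (Corollary 2).

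**Related work.** Nonquadratic multiplier methods include the exponential method [3], Bregman multiplier methods [4] and penalty/barrier methods [2]. Penalties proportional to the multiplier appear in [2], and Auslender, Teboulle and Ben-Tiba [5] identified their favourable dual geometry. These works assume exact constraint values.

The closest stochastic work is that of Liu et al. [6]; see also [7]. They study the quadratic rule $[\lambda+\rho t]_+$ with sampled constraint values. With exact derivatives, they characterize when a KKT point remains an equilibrium and exhibit a stable equilibrium that is not KKT. They recover convergence to KKT points by tracking the constraints recursively or by growing the batch. We keep the batch fixed, add no tracking variable, and vary the rule. We know of no earlier necessary and sufficient condition in this setting.

Once the right monotone map is identified, our convergence proof uses the standard Lyapunov function of stochastic mirror descent [8]. The main new steps are the criterion and the proof of its necessity. The last step of that proof uses the avoidance of unstable equilibria [9, 10, 11].

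## 2 Review of SPBM and Multiplier Rules

**Mini-batching notation.** As in [1], $\xi$ is uniform on a finite dataset. Bars denote averages over $B$ i.i.d. samples, drawn afresh at each iteration. The functions $f(\cdot,\xi)$ and $g_i(\cdot,\xi)$ are finite and convex on $\mathbb R^n$, and $\nabla$ denotes a fixed selection of subgradients. The set $X$ is nonempty, closed and convex.

**Definition 1.** A *multiplier rule* is a continuous map $u:\mathbb R\times[0,\infty)\to[0,\infty)$ with $u(0,\lambda)=\lambda$, such that $u(\cdot,\lambda)$ is an increasing bijection onto $(0,\infty)$ for every $\lambda>0$.

The rule is *smooth on* an open interval $I\subseteq(0,\infty)$ if, on $\mathbb R\times I$, it has a locally Lipschitz gradient $(u_t,u_\lambda)$ with $u_t>0$, and it is $C^2$ near $\{0\}\times I$. We then set

$$\omega(\lambda)=u_t(0,\lambda),\qquad v(t,\lambda)=\frac{u(t,\lambda)-\lambda}{\omega(\lambda)}.$$

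The rule is *smooth* if $I=(0,\infty)$. It is *regular* if, in addition, $\omega'$ is bounded near $0$ and $v$ extends continuously to $\lambda=0$.

Given $x^0=s^0\in X$ and $\lambda^0\in(0,\Lambda]^m$, the method defined by $u$ is

$$
\begin{aligned}
U_i^k&=u(\bar g_i(x^k),\lambda_i^k),\\
x^{k+1}&=\operatorname{Proj}_X\Big[x^k-\alpha_k\Big(\nabla\bar f(x^k)+\sum_iU_i^k\nabla\bar g_i(x^k)+\mu(x^k-s^k)\Big)\Big],\\
\lambda_i^{k+1}&=\min\{\Lambda,\ (1-\theta\alpha_k)\lambda_i^k+\theta\alpha_kU_i^k\},\\
s^{k+1}&=\delta s^k+(1-\delta)x^{k+1}.
\end{aligned}\tag{2}
$$

Throughout, $\mu\ge0$, $\delta\in[0,1)$ and $\theta>0$. The steps are deterministic, with $0<\theta\alpha_k\le1$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

**SPBM.** A *penalty/barrier rule* has the form $u=\lambda\psi(t/p)$ with penalty $p=\pi(\lambda)$. Here $\psi=\varphi'$ is the derivative of a kernel, normalized by $\psi(0)=\psi'(0)=1$. The kernels used in [1] have

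$$\psi_{\rm QL}(\tau)=\begin{cases}1+\tau,&\tau\ge-\frac12,\\ -\frac1{4\tau},&\tau<-\frac12,\end{cases}\qquad
\psi_{\rm QR}(\tau)=\begin{cases}1+\tau,&\tau\ge-\frac13,\\ \frac{32}{27(1-\tau)^2},&\tau<-\frac13.\end{cases}$$

With $X=\mathbb R^n$, iteration (2) is the SGD form of SPBM [1, Algorithm 2], run with dual averaging coefficient $\gamma^k=1-\theta\alpha_k$. SPBM has two penalty updates, both clipped to an interval $[p_-,p_+]\subset(0,\infty)$. The ALM update is $\pi(\lambda)=\operatorname{Proj}_{[p_-,p_+]}(\rho\lambda)$. The ADAPT update keeps the penalty as a separate state:

$$p^{k+1}=\operatorname{Proj}_{[p_-,p_+]}\Big[\Big(\kappa^k+\frac{1-\kappa^k}{\psi(\bar g(x^k))+\varepsilon_0}\Big)p^k\Big],\qquad\varepsilon_0=10^{-8}. \tag{3}$$

For (3) we take the non-summable schedule $1-\kappa^k=\theta'\alpha_k\in(0,1]$.

## 3 Multiplier Rules under Mini-Batching

**The obstruction.** With a mini-batch, the primal and dual steps respond to different functions. Take $\varphi_{\rm QL}$, $p=B=1$, and two equally likely samples with constraint values $y_0$ and $y_1$. The dual step responds to $\mathbb E\psi(\bar g)-1$, whereas the primal step descends along $\mathbb E\varphi(\bar g)$. At $y=(-\frac13,\frac13)$ their gradients are $(\frac12,\frac12)$ and $(\frac13,\frac23)$.

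The direction $(3,-2)$ raises the first function and lowers the second. If the model moves most easily in that direction, a larger multiplier increases the violation, which increases the multiplier again. The next theorem identifies the rules that admit no such feedback.

### 3.1 Convergence Analysis

We call a smooth rule *monotone* if $(t,\lambda)\mapsto(u,-v)$ is a monotone operator. That is, for any two points $(t_1,\lambda_1)$ and $(t_2,\lambda_2)$ of $\mathbb R\times(0,\infty)$,

$$(u_1-u_2)(t_1-t_2)\ \ge\ (v_1-v_2)(\lambda_1-\lambda_2). \tag{4}$$

By Lemma 2 in Appendix B.1, this is equivalent to the pointwise inequality

$$(u_t+\omega u_\lambda)^2\ \le\ 4u_t\big(\omega+\omega'\,(u-\lambda)\big). \tag{M}$$

**Theorem 1 (Dichotomy).** *Let $u$ be a regular rule, and fix $B$ and $\theta$.*

*(a) Suppose that $u$ is monotone. Let $X$ be compact, $f$ strictly convex and $\Lambda>0$. Then $x^k$ converges almost surely to a deterministic point $x^*$. This point does not depend on the starting point, the steps, $\theta$, $\mu$ or $\delta$.*

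*(b) Suppose that $u$ is not monotone. Then there is a problem with $n=2$, $m=1$, a strongly convex quadratic $f$ and linear $g(\cdot,\xi)$, such that*

$$P(x^k\text{ converges})=0$$

*for all sufficiently large $\Lambda$ and all starting points, steps, $\mu$ and $\delta$. The problem has a point at which $g(x,\xi)=-1$ for every sample. The set $X$ can be a compact parallelogram or $\mathbb R^2$.*

*Part (b) holds more generally for any rule that is smooth on some interval $I$ and violates (M) at a point of $\mathbb R\times I$.*

*Proof sketch (full proof in Appendices B.2 and B.4).* For (a), convexity transfers (4), batch by batch, to the mean update. For (b), we place a rare sample at a point where (M) fails. As the probability of that sample tends to zero, a $2\times2$ stability determinant reduces to a quadratic polynomial in one free parameter. Its discriminant is the amount by which (M) fails. We then choose the objective so that the resulting unstable equilibrium is the only possible limit. ∎

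Convergence of the iterates does not by itself suggest that the limit is feasible. However, (4) forces $v(t,\lambda)\ge t$, so a convergent rule can only overestimate a violation.

**Proposition 1 (Convergent rules have feasible limits).** *In Theorem 1(a), suppose that some $\tilde x\in X$ and $\tilde\lambda>0$ satisfy $\mathbb E\,u(\bar g_i(\tilde x),\tilde\lambda)<\tilde\lambda$ for all $i$. Then $g(x^*)\le0$ for all sufficiently large $\Lambda$.* (Proof in Appendix B.3.)

**Proposition 2 (Independent batches).** *Modify (2) so that the gradients are computed on a second batch, independent of the one used for $U^k$. Then the conclusion of Theorem 1(b) holds for every smooth rule, monotone or not.* (Proof in Appendix B.5.)

### 3.2 Consequences for SPBM

**Theorem 2 (Classification).** *Among smooth rules, the following hold.*

1. *A penalty/barrier rule with constant $\pi$ is monotone if and only if $\psi(\tau)=e^\tau$.*
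2. *A penalty/barrier rule with $\psi\in\{\psi_{\rm QL},\psi_{\rm QR}\}$ is monotone if and only if $\pi(\lambda)=\rho\lambda$ for some $\rho>0$.*
3. *A Bregman rule, defined by $h'(u)=h'(\lambda)+t$ with $h\in C^3$ and $h''>0$, is monotone if and only if $1/h''$ is concave.*

*The monotone rules in items 1 and 2 are regular.* (Proof in Appendix B.1.)

The condition in item 3 is the one by which Bauschke and Borwein [12] characterize jointly convex Bregman divergences. The maps $(u,-v)$ in item 2 are not saddle gradients, because $u_\lambda\ne v_t$ on the barrier branch.

**Corollary 1 (SPBM with safeguards can fail).** *Fix either kernel, either clipped penalty update, and any $B,\theta,\theta',\rho,p_\pm,\Lambda$. There is a problem as in Theorem 1(b), with $X=\mathbb R^2$, on which the SPBM iterates are bounded by a deterministic constant and almost surely do not converge.* (Proof in Appendix B.5.)

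On this problem the averaged Lagrangian of [1] is strongly convex in $x$, so the conclusion of [1, Theorem 1] would force $x^k$ to converge. The summability hypotheses of that theorem therefore cannot be dropped.

**Corollary 2 (SPBM without penalty clipping converges).** *Use either kernel with $p=\rho\lambda$, and any $B\ge1$. Let $X$ be compact and $f$ strictly convex, and suppose that $g(\tilde x)<0$ for some $\tilde x\in X$. Let $x^\circ$ solve (1). For all sufficiently large $\Lambda$, we have $x^k\to x^*$ almost surely, where*

$$g(x^*)\le0,\qquad 0\le f(x^*)-f(x^\circ)\le\frac1{3\rho B}\sum_{i=1}^m\operatorname{Var}\big(g_i(x^\circ,\xi)\big).$$

(Proof in Appendix B.3.)

The lower clip was introduced in [1] to control the bias. Corollary 2 shows that, for the ALM update on convex problems, the bias is controlled without it.

**Conclusion.** Inequality (M) separates the multiplier rules that converge under mini-batching from those that can oscillate on a two-variable quadratic program. It gives SPBM two convergent variants: the exponential kernel with a constant penalty, and the present kernels with an unclipped proportional penalty.

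**Limitations.** The results concern SGD primal steps, a fixed ratio of dual to primal steps, and convex problems. The counterexamples are ill-conditioned and depend on $B$ and $\theta$. For ADAPT, the proof scales the equilibrium constraint values below $\varepsilon_0$. We report no experiments and make no claim about how often the instability occurs in neural network training.

# Supplementary material

## A Preliminaries

We write $\mathbb E_k$ for expectation given the batches drawn before iteration $k$. The letter $C$ denotes finite constants independent of $k$.

**Fact A** [13]. *Let $W_k,a_k,b_k\ge0$ be adapted, with $\mathbb E_kW_{k+1}\le W_k-a_k+b_k$ and $\sum b_k<\infty$ almost surely. Then $\sum a_k<\infty$ almost surely.*

**Fact B** (a special case of [11, Theorem 2.2.4]). *Let $z^{k+1}=z^k+\alpha_k(\Phi(z^k)+\varepsilon_{k+1}+r_{k+1})$ be adapted, with $\mathbb E_k\varepsilon_{k+1}=0$ and $\mathbb E_k\|\varepsilon_{k+1}\|^2<\infty$. Suppose that $\Phi(z^*)=0$, that $\Phi$ has a Lipschitz derivative near $z^*$, and that $D\Phi(z^*)$ has an eigenvalue with positive real part. Let $P^+$ be the spectral projection associated with all such eigenvalues. Suppose that, on an event $\mathcal E$:*

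- *$\|\varepsilon_k\|$ and $\mathbb E_k\|\varepsilon_{k+1}\|^4$ are bounded;*
- *$\sum\|r_k\|^2<\infty$;*
- *$\liminf\mathbb E_k\|P^+\varepsilon_{k+1}\|^2>0$.*

*Then $P(\mathcal E\cap\{z^k\to z^*\})=0$.*

**Lemma 1 (Prox center).** *On every path with bounded $x^k$, the increments of $x^k$ and $\lambda^k$ are $O(\alpha_k)$, and $\sum\|x^k-s^k\|^2<\infty$.*

*Proof.* Each $s^k$ is a convex combination of iterates, so all update directions in (2) are bounded. Hence

$$\|x^{k+1}-s^{k+1}\|\le\delta\|x^k-s^k\|+C\alpha_k.$$

The convolution of a geometric sequence with $(\alpha_k)\in\ell^2$ lies in $\ell^2$. ∎

## B Theoretical results

### B.1 The Criterion and Its Solutions

**Lemma 2.** *A smooth rule is monotone if and only if (M) holds everywhere. In that case $\omega$ is nondecreasing, $\omega(\lambda)/\lambda$ is nonincreasing, and $v(t,\lambda)\ge t$.*

*Proof.* Put $K=\omega+\omega'(u-\lambda)$. Then $v_t=u_t/\omega$ and $-v_\lambda=(K-\omega u_\lambda)/\omega^2$. A $C^1$ map on an open convex set is monotone exactly when the symmetric part of its Jacobian is positive semidefinite. Since $u_t>0$, this reads

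$$(\omega u_\lambda-u_t)^2\le4u_t(K-\omega u_\lambda),$$

which is (M).

Next, (M) gives $K\ge0$. For fixed $\lambda$, the value $u$ ranges over $(0,\infty)$, so $0\le\omega'\le\omega/\lambda$.

Finally, apply (4) to $(t,\lambda)$ and $(0,\lambda_2)$ to get $(u-\lambda_2)t\ge v\,(\lambda-\lambda_2)$. Dividing by $\lambda_2$ and letting $\lambda_2\to\infty$ gives $v\ge t$. ∎

*Proof of Theorem 2.* For a penalty/barrier rule, put $\tau=t/\pi(\lambda)$ and $\nu=\lambda\pi'/\pi$. Then

$$\omega=\lambda/\pi,\qquad\lambda\omega'=(1-\nu)\omega,\qquad u_t=\omega\psi',\qquad u_\lambda=\psi-\nu\tau\psi'.$$

Thus (M) becomes

$$\big(\psi+(1-\nu\tau)\psi'\big)^2\le4\psi'\big(\nu+(1-\nu)\psi\big). \tag{5}$$

*Step 1 (Constant penalty).* For $\nu=0$, (5) is $(\psi-\psi')^2\le0$. Together with $\psi(0)=1$, this means $\psi=e^\tau$. The rule is regular, since $\omega=\lambda/p$ and $v=p(\psi(t/p)-1)$.

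*Step 2 (The kernels of SPBM).* On the quadratic branch, the left side of (5) minus the right side equals $(1-\nu)^2\tau^2$. Monotonicity therefore forces $\nu\equiv1$, that is, $\pi=\rho\lambda$.

For $\nu=1$, it remains to check $(\psi+(1-\tau)\psi')^2\le4\psi'$ on the barrier branch.

- For QL, this is $(1+2|\tau|)/(4\tau^2)\le1/|\tau|$, which holds exactly when $|\tau|\ge\frac12$.
- For QR, we have $(1-\tau)\psi'=2\psi$. The condition becomes $(1-\tau)\psi\le\frac89$, which holds exactly when $\tau\le-\frac13$.

In both cases $\omega=1/\rho$ and $v=\rho(u-\lambda)$. The bound $|u-[t]_+/\rho|\le\lambda$ then gives regularity.

*Step 3 (Bregman rules).* Here $\omega=1/h''$ and $u_t=\omega(\lambda)u_\lambda=\omega(u)$. So (M) says that $\omega(u)\le\omega(\lambda)+\omega'(\lambda)(u-\lambda)$ for all $u,\lambda>0$. This is concavity of $\omega$. ∎

### B.2 Convergence Analysis

*Proof of Theorem 1(a).* By continuity, (4) and the bound $v\ge t$ extend to $\lambda=0$. For a pair $(x,\lambda)$, write

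$$t_i=\bar g_i(x),\qquad U_i=u(t_i,\lambda_i),\qquad V_i=v(t_i,\lambda_i).$$

Whenever two pairs are compared, these quantities are evaluated on the same batch.

*Step 1 (The limit point).* Send $(x,\lambda)\in X\times[0,\Lambda]^m$ to the set

$$\operatorname*{argmin}_{x'\in X}\Big\{f(x')+\sum_i\mathbb E[U_i\,\bar g_i(x')]\Big\}\times\operatorname*{argmax}_{\lambda'\in[0,\Lambda]^m}\sum_i\lambda_i'\,\mathbb EV_i .$$

This map has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(x^*,\lambda^*)$, chosen without reference to the starting point, the steps, $\theta$, $\mu$ or $\delta$. Thus

$$\Delta(x):=f(x)-f(x^*)+\sum_i\mathbb E[U_i^*(t_i-t_i^*)]\ge0\qquad(x\in X), \tag{6}$$

$$(\lambda_i-\lambda_i^*)\,\mathbb EV_i^*\le0\qquad(\lambda_i\in[0,\Lambda]). \tag{7}$$

The function $\Delta$ is Lipschitz on $X$ and strictly convex, so it vanishes only at $x^*$.

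*Step 2 (The mean update).* Let $d=\nabla\bar f(x)+\sum_iU_i\nabla\bar g_i(x)$. Using convexity and $U_i\ge0$, and then (4) and (7), we get

$$
\begin{aligned}
\mathbb E\langle d,x-x^*\rangle&\ge f(x)-f(x^*)+\sum_i\mathbb E[U_i(t_i-t_i^*)]\\
&=\Delta(x)+\sum_i\mathbb E[(U_i-U_i^*)(t_i-t_i^*)]\\
&\ge\Delta(x)+\sum_i(\lambda_i-\lambda_i^*)\,\mathbb EV_i .
\end{aligned}\tag{8}
$$

*Step 3 (The dual step).* Define

$$D_i(\lambda)=\int_{\lambda_i^*}^{\lambda}\frac{r-\lambda_i^*}{\omega(r)}\,dr\ \ge0.$$

By Lemma 2, $r/\omega(r)$ is bounded near $0$. Hence $D_i$ is finite on $(0,\infty)$ even when $\lambda_i^*=0$. By regularity, $|D_i''|\le C/\omega^2$ on bounded subsets of $(0,\infty)$.

Take $k$ so large that $\theta\alpha_k\le\frac12$. Before the cap is applied, the new multiplier is

$$\lambda_i^k+\theta\alpha_k\,\omega(\lambda_i^k)V_i^k\ \ge\ \lambda_i^k/2.$$

By Lemma 2, $\omega\ge\omega(\lambda_i^k)/2$ along this step. The cap does not increase $D_i$, and $V_i^k$ is bounded. Taylor's formula therefore gives

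$$D_i(\lambda_i^{k+1})\le D_i(\lambda_i^k)+\theta\alpha_k(\lambda_i^k-\lambda_i^*)V_i^k+C\alpha_k^2 .$$

*Step 4 (Conclusion).* Put $W_k=\frac12\|x^k-x^*\|^2+\theta^{-1}\sum_iD_i(\lambda_i^k)$ and $\Delta_k=\Delta(x^k)$. Nonexpansiveness of the projection, Step 3 and (8) give

$$\mathbb E_kW_{k+1}\le W_k-\alpha_k\Delta_k+C\alpha_k^2+C\alpha_k\|x^k-s^k\| .$$

By Lemma 1 and Fact A, $\sum\alpha_k\Delta_k<\infty$ almost surely. Moreover,

$$|\Delta_{k+1}^2-\Delta_k^2|\le C\alpha_k\Delta_k+C\alpha_k^2,$$

so $\Delta_k$ converges. Its limit is $0$, because $\sum\alpha_k=\infty$. By compactness, $x^k\to x^*$. ∎

### B.3 Feasibility and Bias of the Limit

*Proof of Proposition 1.* Let $\Lambda\ge\tilde\lambda$, and mark quantities evaluated at $(\tilde x,\tilde\lambda)$ with a tilde. By (4) and (7),

$$\mathbb E[U_i^*(\tilde t_i-t_i^*)]\le\mathbb E[\tilde U_i(\tilde t_i-t_i^*)]+(\lambda_i^*-\tilde\lambda)\,\mathbb E\tilde V_i .$$

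Hence $0\le\Delta(\tilde x)\le C+\sum_i\lambda_i^*\,\mathbb E\tilde V_i$, with $C$ independent of $\Lambda$. Each $\mathbb E\tilde V_i$ is negative, so $\lambda^*$ is bounded independently of $\Lambda$.

For large $\Lambda$ we thus have $\lambda_i^*<\Lambda$, and (7) gives

$$\mathbb EV_i^*\le0,\qquad\lambda_i^*\,\mathbb EV_i^*=0. \tag{9}$$

By Lemma 2, $g_i(x^*)=\mathbb Et_i^*\le\mathbb EV_i^*\le0$. ∎

*Proof of Corollary 2.* Convergence follows from Theorems 1 and 2. For large $\tilde\lambda$, every value of $\bar g_i(\tilde x)/(\rho\tilde\lambda)$ lies on the quadratic branch. Then

$$\mathbb E\,u(\bar g_i(\tilde x),\tilde\lambda)=\tilde\lambda+g_i(\tilde x)/\rho<\tilde\lambda,$$

so Proposition 1 and (9) apply. It remains to bound the objective.

*Step 1 (A scalar inequality).* We claim that

$$E(\tau):=\tau\psi-(\psi-1)-\tfrac34(\psi-1)^2\ge0.$$

On the quadratic branch, $E=\tau^2/4$. On the QL barrier branch, $\tau\psi=-\frac14$ and $\psi<\frac12$, so $E=\frac12\psi-\frac34\psi^2\ge0$.

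On the QR barrier branch, put $r=\frac4{3(1-\tau)}\in(0,1)$, so that $\psi=\frac23r^2$. Then

$$E=\tfrac14-\tfrac89r+r^2-\tfrac13r^4=\tfrac1{36}+(1-r)\Big[\tfrac29-\tfrac23r+\tfrac13(r^2+r^3)\Big].$$

The tangent at $r=\frac12$ gives $r^2+r^3\ge\frac74r-\frac12$. The bracket is therefore at least $\frac1{18}-\frac r{12}\ge-\frac1{36}$, which proves the claim.

Multiplying the claim by $\rho\lambda^2$ gives $ut\ge\lambda v+\frac3{4\rho}v^2$. This extends to $\lambda=0$ by continuity.

*Step 2 (The bound).* Let $a_i^2=\mathbb E[(V_i^*)^2]$ and $\sigma_i^2=\operatorname{Var}g_i(x^\circ,\xi)$. By Step 1 and (9), $\mathbb E[U_i^*t_i^*]\ge\frac3{4\rho}a_i^2$. Since $U_i^*=\lambda_i^*+V_i^*/\rho\ge0$ and $g_i(x^\circ)\le0$,

$$\mathbb E[U_i^*\bar g_i(x^\circ)]\le\operatorname{Cov}\big(U_i^*,\bar g_i(x^\circ)\big)\le\frac{a_i\sigma_i}{\rho\sqrt B}.$$

Evaluating (6) at $x^\circ$ now gives

$$f(x^*)-f(x^\circ)\le\frac1\rho\sum_i\Big(\frac{a_i\sigma_i}{\sqrt B}-\frac34a_i^2\Big)\le\sum_i\frac{\sigma_i^2}{3\rho B}.\qquad∎$$

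### B.4 Counterexample: Every Non-Monotone Rule Fails

Let $u$ be smooth on $I$, and let (M) fail at $(t_0,\lambda_0)\in\mathbb R\times I$. We index the coordinates of $\mathbb R^2$ by $0$ and $1$, with unit vectors $e_0,e_1$.

**The instance.** A sample is a pair $\xi=(j,\chi)$. Its type $j\in\{0,1\}$ equals $1$ with probability $q/B$, where $q\in(0,\frac12]$ is rational. Independently, $\chi$ is uniform on $\{\pm e_0,\pm e_1\}$. A finite dataset realizes this law.

Let $N$ be the number of type-1 samples in a batch, and put $w=(1-N/B,\,N/B)$. Let $y_0^*$ be the unique solution of

$$\mathbb E\,u(y_0^*+Nt_0,\lambda_0)=\lambda_0 .$$

Put $y^*=(y_0^*,\,y_0^*+Bt_0)$, so that $\langle w,y^*\rangle=y_0^*+Nt_0$. The two coordinates of $y^*$ cannot have the same strict sign, so $\|y^*\|_\infty\le B|t_0|$. Define

$$U^*=u(\langle w,y^*\rangle,\lambda_0),\qquad c=\mathbb E[U^*w],\qquad F(y)=-\langle c,y\rangle+\tfrac\epsilon2\|y-y^*\|^2 .$$

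Then $c_0,c_1>0$ and $c_0+c_1=\lambda_0$. We always take $\epsilon>0$ so small that

$$\epsilon\|y^*\|_\infty\le\lambda_-:=\tfrac12\min(c_0,c_1).$$

For a vector $d$ to be chosen, put $A=(dd^\top+\epsilon\,\mathrm{Id})^{1/2}$ and $y=Ax$. The problem is

$$f(x,\xi)=F(Ax)+\langle\chi,x\rangle,\qquad g(x,\xi)=(Ax)_j,\qquad X=A^{-1}Y,\quad Y=[-R,R]^2.$$

Here $R$ is any value with $1+\|y^*\|_\infty+\lambda_0/\epsilon\le R\le\infty$. We have $\bar g(x)=\langle w,y\rangle$, and every sample constraint equals $-1$ at $y=(-1,-1)$.

With $U=u(\langle w,y\rangle,\lambda)$, set

$$G(y,\lambda)=\nabla F(y)+\mathbb E[Uw],\qquad H(y,\lambda)=\mathbb EU-\lambda.$$

Apart from the proximal term and the projections, the mean field of (2) is $\Phi(x,\lambda)=(-AG,\ \theta H)$. It vanishes at $z^*=(A^{-1}y^*,\lambda_0)$.

We call $(y,\lambda)\in Y\times[0,\Lambda]$ *stationary* if

- $\langle G,y'-y\rangle\ge0$ for all $y'\in Y$, and
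- $H\ge0$, with equality when $\lambda<\Lambda$.

Evaluating the derivatives of $u$ at $(\langle w,y^*\rangle,\lambda_0)$, put

$$Q=\mathbb E[u_tww^\top]\succ0,\qquad a=\mathbb E[u_tw],\qquad b=\mathbb E[u_\lambda w],\qquad\beta=\mathbb Eu_\lambda-1 .$$

In the coordinates $(y,\lambda)$, the Jacobian of $\Phi$ at $z^*$ is

$$J=\begin{pmatrix}-A^2(Q+\epsilon\,\mathrm{Id})&-A^2b\\ \theta a^\top&\theta\beta\end{pmatrix}.$$

*Proof of Theorem 1(b).* We use Lemmas 3–5, proved below. Choose $q$ and $d$ by Lemma 3, and then $\epsilon$ small enough for Lemmas 3 and 4. By Lemma 5, almost surely on the event that $x^k$ converges, $z^k=(x^k,\lambda^k)$ converges to $z^*$. We apply Fact B with $\mathcal E=\{z^k\to z^*\}$.

Let $\varepsilon_{k+1}$ be the sampling error of the update. Let $r_{k+1}$ collect the proximal term and the corrections due to the projection and the cap. On $\mathcal E$ these corrections are eventually zero, so $\sum\|r_k\|^2<\infty$ by Lemma 1. Near $z^*$, the sampling error is bounded uniformly over batches.

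The error is the sum of $(-\bar\chi,0)$ and a conditionally independent centered term. Therefore

$$\mathbb E_k\|P^+\varepsilon_{k+1}\|^2\ge\mathbb E\|P^+(\bar\chi,0)\|^2.$$

The right side is a positive constant unless $P^+$ vanishes on $\mathbb R^2\times\{0\}$. In that case this plane would equal $\ker P^+$, and so it would be invariant under $J$. This is impossible, because $a\neq0$. Fact B gives $P(\mathcal E)=0$. ∎

**Lemma 3 (Instability).** *There are $q$ and $d$ such that $J$ has an eigenvalue with positive real part for all small $\epsilon$.*

*Proof.* Take $d=(q\zeta,\ q\zeta+B)$ with $\zeta\in\mathbb R$, so that $\langle w,d\rangle=q\zeta+N$. In the expansions below, $u,u_t,u_\lambda,\omega,\omega'$ and $K=\omega+\omega'(u-\lambda_0)$ denote values at $(t_0,\lambda_0)$.

As $q\to0$, we have $P(N=1)=q+O(q^2)$ and $P(N\ge2)=O(q^2)$. The equation defining $y_0^*$ first gives $y_0^*\to0$, and then

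$$y_0^*=-q(u-\lambda_0)/\omega+o(q).$$

Since the rule is $C^2$ near $t=0$, we also have $u_\lambda(t,\lambda_0)=1+\omega't+o(t)$. Separating the events $N=0$ and $N=1$ gives

$$
\begin{aligned}
\langle a,d\rangle&=q(\omega\zeta+u_t)+o(q),&\qquad\langle b,d\rangle&=q(\zeta+u_\lambda)+o(q),\\
d^\top Qd&=q\,u_t+o(q),&\beta&=q(u_\lambda-K/\omega)+o(q).
\end{aligned}\tag{10}
$$

At $\epsilon=0$, the matrix $J$ leaves $\operatorname{span}(d)\times\mathbb R$ invariant. Its determinant on that plane is $\theta S$, where

$$S=\langle a,d\rangle\langle b,d\rangle-\beta\,d^\top Qd=q^2\Big[\omega\zeta^2+(u_t+\omega u_\lambda)\zeta+\frac{u_tK}\omega\Big]+o(q^2).$$

The bracket has discriminant $(u_t+\omega u_\lambda)^2-4u_tK$, which is positive because (M) fails. Choose $\zeta$ to make the bracket negative, and then $q$ so small that $S<0$.

A real $2\times2$ matrix with negative determinant has a positive eigenvalue. Continuity of eigenvalues in $\epsilon$ completes the proof. ∎

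**Lemma 4 (Uniqueness).** *Put $\lambda_+=2\lambda_0(B/q)^B$. For all small $\epsilon$ and all $\Lambda>\lambda_+$, the only stationary pair with $\lambda>0$ is $(y^*,\lambda_0)$.*

*Proof.* Let $(y,\lambda)$ be such a pair. If $y_j=R$, then $G_j\ge\partial_jF>0$, which contradicts stationarity. Hence $G_j\ge0$ for both $j$, with equality if $y_j>-R$.

*Step 1 (Bounds on $\lambda$).* Since $H\ge0$, some coordinate satisfies $y_j\ge0$. For this $j$,

$$\mathbb E[Uw_j]=c_j-\epsilon(y_j-y_j^*)\le2\lambda_0.$$

The event $w=e_j$ has probability at least $(q/B)^B$, and $U\ge\lambda$ on it. Thus $\lambda\le\lambda_+<\Lambda$, and so $H=0$.

It follows that some coordinate satisfies $y_j\le0$. For that $j$,

$$\lambda=\mathbb EU\ge\mathbb E[Uw_j]\ge c_j-\epsilon|y_j^*|\ge\lambda_-.$$

*Step 2 (Bound on $y$).* Testing stationarity with $y'=y^*$ gives

$$\mathbb E\big[(U-U^*)\langle w,y-y^*\rangle\big]\le0.$$

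By monotonicity in $t$ and compactness, the limits $u(-\infty,\lambda)=0$ and $u(+\infty,\lambda)=\infty$ are uniform over $\lambda\in[\lambda_-,\lambda_+]$. Each of the finitely many terms of the expectation is therefore bounded below, and tends to $+\infty$ as $|\langle w,y\rangle|\to\infty$.

The terms with $w=e_0$ and $w=e_1$ then give $\|y\|_\infty\le R_0$, with $R_0$ independent of $\epsilon$, $R$ and $\Lambda$. For small $\epsilon$ we have $R>R_0$, so $G=0$.

*Step 3 (Perturbation).* Consider the system $G=0$, $H=0$ at $\epsilon=0$. Adding the two components of $G$ gives $\mathbb EU=\lambda_0$, so $\lambda=\lambda_0$. Then $\langle G,y-y^*\rangle=0$ and strict monotonicity of $u(\cdot,\lambda_0)$ give $y=y^*$.

The Jacobian of $(G,H)$ at this solution is nonsingular. Indeed, $a=Q\mathbf 1$ and $\beta=\langle\mathbf 1,b\rangle-1$. The equations $Q\dot y+b\dot\lambda=0$ and $\langle a,\dot y\rangle+\beta\dot\lambda=0$ therefore give $\dot\lambda=0$, and then $\dot y=0$.

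By compactness and the implicit function theorem, for small $\epsilon$ the system has at most one solution in $[-R_0,R_0]^2\times[\lambda_-,\lambda_+]$. The pair $(y^*,\lambda_0)$ is a solution for every $\epsilon$. ∎

**Lemma 5 (The only possible limit).** *Suppose that $(y^*,\lambda_0)$ is the only stationary pair with $\lambda>0$, and that $\Lambda>\lambda_0$. Then, almost surely, convergence of $x^k$ implies $z^k\to z^*$.*

*Proof.* On the event that $x^k$ converges, the sampling errors have bounded conditional variances. Hence $\sum\alpha_k\varepsilon_{k+1}$ converges almost surely on this event. Fix such a path, with $x^k\to\bar x$, and put $\bar y=A\bar x$.

Let $\lambda^{k_l}\to\bar\lambda$ along a subsequence. For $\eta>0$, consider the windows of iterations just before and just after $k_l$ whose steps add up to $\eta+o(1)$. The noise sums over these windows tend to zero. By Lemma 1, $\Phi(z^k)\to\Phi(\bar x,\bar\lambda)$ uniformly on the windows, when first $l\to\infty$ and then $\eta\to0$. All limits below are taken in this order.

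*Step 1 (Primal stationarity).* Let $x'\in X$, and let $d^k$ be the primal direction in (2). Sum the inequality

$$\|x^{k+1}-x'\|^2\le\|x^k-x'\|^2-2\alpha_k\langle d^k,x^k-x'\rangle+C\alpha_k^2$$

over a window and divide by $\eta$. The distances cancel in the limit, because $x^k$ converges. We obtain

$$\langle G(\bar y,\bar\lambda),\,Ax'-\bar y\rangle\ge0.$$

This holds for every limit point $\bar\lambda$ of $\lambda^k$.

*Step 2 (Dual stationarity).* Take $\bar\lambda=\limsup\lambda^k$. The increment of $\lambda^k$ over the earlier window has nonnegative lower limit. Since the cap can only reduce increments, $H(\bar y,\bar\lambda)\ge0$.

If $\bar\lambda<\Lambda$, the cap is eventually inactive. The increment over the later window has nonpositive upper limit, which gives $H(\bar y,\bar\lambda)\le0$. Thus $(\bar y,\bar\lambda)$ is stationary.

*Step 3 (Conclusion).* Suppose that $\bar\lambda=0$. Then $\mathbb EU=0$, so $G=\nabla F$ and $\bar y=y^*+c/\epsilon$. Both coordinates of this point are positive. Hence eventually $U^k>\lambda^k>0$ for every batch, which contradicts $\lambda^k\to0$.

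Therefore $(\bar y,\bar\lambda)=(y^*,\lambda_0)$, and the cap is eventually inactive. At $\underline\lambda=\liminf\lambda^k$, the two windows give $H(y^*,\underline\lambda)=0$. Step 1 gives $G(y^*,\underline\lambda)=0$, since $y^*$ is interior to $Y$. Adding the components of $G$ yields $\underline\lambda=\mathbb EU=\lambda_0$. ∎

### B.5 Independent Batches and the Safeguards of SPBM

*Proof of Proposition 2.* Fix $\lambda_0>0$ and let $\Lambda\ge2\lambda_0$. The function $u(\cdot,\lambda_0)$ is positive and nonconstant, so it is not affine. Choose $t_0$ with $u_t(t_0,\lambda_0)\ne\omega(\lambda_0)$.

Use the instance of Appendix B.4, but with $c=\lambda_0\bar w$, where $\bar w=\mathbb Ew$. With independent batches, $H$ is unchanged and

$$G=\nabla F+(\mathbb EU)\,\bar w.$$

Lemma 5 and the application of Fact B carry over unchanged. It remains to replace Lemmas 3 and 4.

*Step 1 (Instability).* By (10),

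$$\langle a,d\rangle\langle\bar w,d\rangle=q^2(\omega\zeta+u_t)(\zeta+1)+o(q^2).$$

This is negative for $\zeta$ strictly between $-1$ and $-u_t/\omega$ and for small $q$. At $\epsilon=0$, the Jacobian has trace $\theta\beta-\langle a,d\rangle\langle\bar w,d\rangle$. Multiplying $d$ by a large constant makes the trace positive, and it stays positive for small $\epsilon$.

*Step 2 (Uniqueness).* At a stationary pair with $\lambda>0$, we have $y=\operatorname{Proj}_Y(y^*-\sigma\bar w)$, where $\sigma=(\mathbb EU-\lambda_0)/\epsilon$. Put $L=\max_j|y_j^*|/\bar w_j$.

Since $H\ge0$, some $y_j\ge0$, and so $\sigma\le L$. For small $\epsilon$ this gives $\lambda\le\lambda_0+\epsilon L<\Lambda$, whence $H=0$. Then some $y_j\le0$, and so $\sigma\ge-L$.

For small $\epsilon$ the projection is thus inactive, and $\sigma$ is a zero of

$$\sigma\mapsto H(y^*-\sigma\bar w,\ \lambda_0+\epsilon\sigma).$$

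Since $u_t>0$, this function is strictly decreasing on $[-L,L]$ for small $\epsilon$. Hence $\sigma=0$. ∎

*Proof of Corollary 1.*

*Step 1 (The ALM update).* On $I=(0,p_-/\rho)$, the rule is $u=\lambda\psi(t/p_-)$. By (5), it violates (M) at every $t_0>0$. Take

$$0<t_0<\frac{\varepsilon_0\,p_-}{2Bp_+}.$$

Since $u$ is linear in $\lambda$ on $I$, neither $y^*$ nor the sign of $S$ in Lemma 3 depends on $\lambda_0\in I$. We may therefore fix $q$ and $d$ first, and then decrease $\lambda_0$ until $\lambda_+<\Lambda$. The proof of Theorem 1(b) applies.

*Step 2 (The ADAPT update).* Build the same instance for the constant-penalty rule with $p=p_-$. Consider its stationary pairs under each constant penalty $p\in[p_-,p_+]$. Steps 1 and 2 of Lemma 4 hold uniformly in $p$. At $\epsilon=0$, rescaling $y$ shows that the only solution for penalty $p$ is $((p/p_-)y^*,\lambda_0)$. By compactness and the choice of $t_0$, for small $\epsilon$ all these stationary pairs with $\lambda>0$ satisfy $\|y\|_\infty<\varepsilon_0/2$.

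Suppose that $x^k$ converges. Then $|p^{k+1}-p^k|=O(\alpha_k)$. Run the window argument of Lemma 5 along a subsequence on which also $p^{k_l}\to\bar p$. It shows that $\limsup\lambda^k>0$ and that $(\bar y,\limsup\lambda^k)$ is stationary for the penalty $\bar p$.

Consequently, $\psi(\bar g(x^k))+\varepsilon_0\ge1+\varepsilon_0/2$ for every batch and all large $k$. By (3) and $\sum\alpha_k=\infty$, the penalty reaches $p_-$ in finite time and stays there. The rest of the proof of Theorem 1(b) applies, with the finitely many earlier discrepancies placed in $r_k$.

*Step 3 (Boundedness).* Put $M_k=\max_{l\le k}\|x^l\|$, so that $\|s^k\|\le M_k$. For both updates,

$$U^k\le C(1+\|x^k\|),\qquad U^k\bar g(x^k)\ge-\Lambda|\bar g(x^k)|.$$

Hence the primal direction satisfies $\|d^k\|\le C(1+M_k)$ and

$$\langle d^k,x^k\rangle\ge\epsilon^2\|x^k\|^2-C\|x^k\|-\mu\|x^k\|\big(M_k-\|x^k\|\big),$$

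with deterministic constants. Fix a small $\eta>0$, and let $k$ and $M_k$ exceed suitable deterministic thresholds.

- If $\|x^k\|\le(1-\eta)M_k$, the step is too short to exceed $M_k$.
- Otherwise $\langle d^k,x^k\rangle\ge\frac12\epsilon^2M_k^2$, and the step decreases the norm.

In both cases $M_{k+1}=M_k$. This gives a deterministic bound on the iterates. ∎
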